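# An Extragradient Algorithm with a Width-Dependent Linear Rate for Strongly Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a variational inequality in $\mathbb R^m$ with an $L$-Lipschitz, $\gamma$-strongly pseudomonotone operator, the best extragradient bounds require order $\kappa=\max\{1,L/\gamma\}$ operator evaluations to halve the error. We replace $\kappa$ by an effective condition number $\kappa_{\rm eff}\le\kappa$, defined through the Kolmogorov widths $L_0\ge L_1\ge\cdots$ of the difference quotients of the operator. For every $k$ it is at most $1+L_k/\gamma+k(1+\ln\kappa)$. The algorithm needs none of these constants and no differentiability. It converges R-linearly, with $O(\kappa_{\rm eff})$ evaluations per halving after a start-up cost independent of the accuracy. It also converges for solvable pseudomonotone Lipschitz problems. If $L_j\le\gamma+L(j+1)^{-\alpha}$, then $\kappa_{\rm eff}=O(\kappa^{1/(1+\alpha)})$ in every dimension. In high dimension, this order is optimal among deterministic methods for reducing the error by a factor of four. Only operator evaluations are counted; the algorithm also computes variable-metric projections and Gaussian barycentres.

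**Index Terms**—Variational inequality problem, Extragradient method, Strong pseudomonotonicity, Kolmogorov width, Linear convergence.

## I. Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $F:C\to\mathbb R^m$. The problem $VIP(F,C)$ asks for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set is denoted by $C^*$. Complementarity problems, saddle point problems and many equilibrium models have this form [2].

The standard method for Lipschitz operators is Korpelevich's extragradient method [3]. Guo and Zhao [1] combined it with inertia and the step-size rule of Hai [4]:

$$\begin{cases}\omega_n=x_n+a_n(x_n-x_{n-1}),\\ y_n=P_C(\omega_n-\lambda_nF(\omega_n)),\\ x_{n+1}=P_C(\omega_n-\lambda_nF(y_n)).\end{cases}$$

Their Theorem 3.1 states convergence for pseudomonotone $L$-Lipschitz operators. Their Theorem 3.2 states a Q-linear rate when $F$ is $\gamma$-strongly pseudomonotone and $\lambda_1<1/L$. With $\kappa=\max\{1,L/\gamma\}$, that rate amounts at best to $O(\kappa^2)$ evaluations of $F$ per halving of the error. R-linear rates for related inertial methods appear in [5].

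Under these hypotheses, $O(\kappa)$ evaluations per halving are known to suffice [6]. No better order is possible in terms of $\kappa$ alone (cf. [10]). Recent extragradient methods remove the need to know $L$ or relax global Lipschitz continuity [7]–[9], but they still measure smoothness by scalar constants. Cutting-plane methods [11], [12] depend only logarithmically on the conditioning, but their bounds grow at least linearly with $m$. For nonsmooth problems, [13] combines the subgradient and ellipsoid rates in one method.

For linear equations much more is known: a few large eigenvalues cost the conjugate gradient method only a few extra steps [14]. Related gains are available for minimization with a smooth Hessian [15] or with a hidden separable structure [16]. Quasi-Newton extragradient methods improve on $\kappa$ for strongly monotone equations with a Lipschitz Jacobian [17]. When a low-dimensional block of variables is known, nesting a gradient method inside a cutting-plane method gives the *product* of the two complexities [18].

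We prove a bound of conjugate gradient type for the nonlinear constrained problem (1), with no assumption on $F$ beyond those of [1, Theorem 3.2]. Let $L_k$ be the Lipschitz constant of $F$ modulo the best $k$-dimensional subspace. After a start-up cost, our algorithm uses $O(\kappa_{\rm eff})$ evaluations per halving, where

$$\kappa_{\rm eff}\le\min\Big\{\kappa,\ \min_{k\ge0}\big[1+L_k/\gamma+k(1+\ln\kappa)\big]\Big\}.$$

The two costs are *added*, and neither $k$ nor the subspace is supplied. If the widths decay polynomially to the level $\gamma$, the exponent of $\kappa$ falls below one, independently of $m$. We know of no earlier bound of this kind for nonlinear variational inequalities, even strongly monotone ones.

Several ingredients are borrowed:

- Extragradient steps produce separating hyperplanes in [19], and do so within the ellipsoid method in [12].
- Cuts through a barycentre go back to [20], and are used with log-concave priors in [21].
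- Our determinant estimate follows the reasoning used for the second-order perceptron [22] and for greedy reduced bases [23].
- The safeguard for global convergence is of the usual quasi-Fejér type, as in [24].

The step that joins them is Lemma 3.2. It bounds the number of cuts by a squared Euclidean distance plus the log-determinant of a learned metric.

Section II collects definitions and known facts. Section III gives the algorithm, its convergence, its rate and a lower bound. Section IV contains examples.

## II. Preliminaries

For a positive definite matrix $A$, write $\|x\|_A^2=\langle Ax,x\rangle$, and let $P_C^A$ be the projection onto $C$ in this norm. Put $P_C=P_C^I$. The closed Euclidean ball is $B(c,R)$, and $N_C(y)$ is the normal cone. We call $(y,v)$ a *residual pair* if $y\in C$ and $v\in F(y)+N_C(y)$. If $v=0$, then $y\in C^*$.

**Definition 2.1.** The operator $F$ is *pseudomonotone* on $C$ if, for all $x,y\in C$,

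$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

It is *$\gamma$-strongly pseudomonotone*, with $\gamma>0$, if the same premise implies $\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2$.

**Definition 2.2.** The *Lipschitz widths* of $F$ are

$$L_j=\inf_{\dim U\le j}\ \sup_{x\ne y\in C}\frac{\operatorname{dist}(F(x)-F(y),U)}{\|x-y\|},\qquad j=0,1,\dots,$$

where $U$ runs over linear subspaces. For $t>0$ and $\gamma>0$, put

$$E(t)=\sum_{j:\,L_j>t}\Big(1+\ln\frac{L_j}{t}\Big),\qquad \kappa_{\rm eff}=\inf_{t\ge\gamma}\Big\{\frac t\gamma+E(t)\Big\}.$$

Thus $L_0$ is the least Lipschitz constant, $L_m=0$, and $E$ is nonincreasing.

**Lemma 2.1.** Let $F$ be $L$-Lipschitz. Then:

(1) $1\le\kappa_{\rm eff}\le\kappa$.

(2) $\kappa_{\rm eff}\le\max\{1,L_k/\gamma\}+k(1+\ln\kappa)$ for every $k\ge0$.

(3) If $L_j\le b\gamma+L(j+1)^{-\alpha}$ for all $j$, with $b\ge0$ and $\alpha>0$, then $\kappa_{\rm eff}\le2b+(3+\alpha)\kappa^{1/(1+\alpha)}$.

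*Proof:* For (1) take $t=\gamma\kappa$. For (2) take $t=\max\{\gamma,L_k\}$.

For (3), put $d=\kappa^{1/(1+\alpha)}$ and $t=2\gamma(b+d)$. Then

$$L_j/t\le\tfrac12+\tfrac12\big(d/(j+1)\big)^\alpha.$$

So $L_j>t$ implies $j+1<d$ and $L_j/t\le(d/(j+1))^\alpha$. Hence

$$E(t)\le\int_0^d\big(1+\alpha\ln(d/s)\big)\,ds=(1+\alpha)d.\qquad\blacksquare$$

**Lemma 2.2** (see [2]). The equality $x=P_C^A(w)$ holds if and only if $x\in C$ and $A(w-x)\in N_C(x)$. In that case $\|z-x\|_A^2+\|x-w\|_A^2\le\|z-w\|_A^2$ for all $z\in C$.

**Lemma 2.3** (cf. [2], [3]). Let $x,z\in C$ and $\lambda>0$. Put $y=P_C(x-\lambda F(x))$ and $x^+=P_C(x-\lambda F(y))$. If $\lambda\|F(x)-F(y)\|\le\rho\|x-y\|$, then

$$\|x^+-z\|^2\le\|x-z\|^2-(1-\rho^2)\|x-y\|^2-2\lambda\langle F(y),y-z\rangle.\tag{2}$$

*Proof:* Applying Lemma 2.2 to both projections gives

$$\begin{aligned}\|x^+-z\|^2\le{}&\|x-z\|^2-\|x-y\|^2-\|x^+-y\|^2\\&+2\lambda\langle F(x)-F(y),x^+-y\rangle-2\lambda\langle F(y),y-z\rangle.\end{aligned}$$

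The fourth term on the right is at most $\rho^2\|x-y\|^2+\|x^+-y\|^2$. ■

**Lemma 2.4** (Grünbaum's inequality for log-concave measures [25]). For a probability measure with a log-concave density, every closed half-space containing the barycentre has measure at least $1/e$.

We call a point *central* for a probability measure if every closed half-space containing it has measure at least $1/3$. The barycentre of a log-concave density is therefore central.

**Lemma 2.5** (Šidák [26]). For a centred Gaussian vector $(\zeta_1,\dots,\zeta_n)$ with arbitrary covariance and $t_1,\dots,t_n\ge0$,

$$\Pr(|\zeta_i|\le t_i\ \text{for all } i)\ge\prod_i\Pr(|\zeta_i|\le t_i).$$

## III. Main results

We use the conditions of [1].

**Condition 1:** $C$ is nonempty, closed and convex, and $C^*\ne\emptyset$.

**Condition 2:** $F$ is $L$-Lipschitz and pseudomonotone on $C$.

**Condition 3:** $F$ is $L$-Lipschitz and $\gamma$-strongly pseudomonotone on $C$.

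Under Conditions 1 and 3, every residual pair satisfies

$$\langle v,y-x^*\rangle\ge\langle F(y),y-x^*\rangle\ge\gamma\|y-x^*\|^2,\quad\text{so}\quad\gamma\|y-x^*\|\le\|v\|.\tag{3}$$

In particular, the solution $x^*$ is unique.

The first algorithm shrinks a ball $B(c,R)$ that may contain the solution, given a guess $g$ for $\gamma$.

---

**Algorithm 1** (input: $c\in\mathbb R^m$, $R>0$, $g>0$)

**Initialization.** Set $N=1$.

**Step 1.** Begin a *trial* with $\ell=gN/144$, $\sigma=R/\sqrt N$, $A=I$, $K=\mathbb R^m$ and an empty list.

**Step 2.** Let $\omega$ be a central point of the Gaussian measure with mean $c$ and covariance $\sigma^2I$, conditioned on $K$. Compute

$$x=P_C^A(\omega),\qquad y=P_C^A\Big(\omega-\frac1{2\ell}A^{-1}F(x)\Big).$$

Go to Step 4 if

$$\|F(y)-F(x)\|_{A^{-1}}\le\ell\|y-x\|_A.\tag{4}$$

**Step 3.** Replace $A$ by $A+qq^{\mathsf T}$, where

$$q=\frac{F(y)-F(x)}{\ell\|y-x\|_A}.$$

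If now $\ln\det A>N$, abandon the trial, double $N$ and go to Step 1. Otherwise go to Step 2.

**Step 4.** Put $v=2\ell A(\omega-y)+F(y)-F(x)$. If $v=0$, stop the whole computation: $y$ solves (1). Otherwise append $(y,v)$ to the list and replace $K$ by

$$K\cap\{z:\langle v,z-\omega\rangle\le0\}.$$

If the list has fewer than $3N$ pairs, go to Step 2. Otherwise return the pairs $(y_i,v_i)$ and the convex set

$$S=\{z\in B(c,R):\ \langle v_i,y_i-z\rangle\ge g\|y_i-z\|^2,\ 1\le i\le3N\}.$$

---

By Lemma 2.2, each $(y,v)$ in Step 4 is a residual pair. Each cut retains between $1/3$ and $2/3$ of the Gaussian measure of $K$, so Step 2 is well defined.

The main algorithm adapts the guess $g$. We exclude the trivial cases in which $C$ is a single point or $F(x_1)=0$.

---

**Algorithm 2**

**Initialization.** Choose $x_0\ne x_1$ in $C$, $\lambda_1>0$ and $\rho,\delta\in(0,1)$. Set $n=1$, $c_1=x_1$ and

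$$g_1=\frac{\|F(x_0)\|+\|F(x_1)\|}{\|x_0-x_1\|},\qquad (p_0,u_0)=(x_1,F(x_1)),\qquad R_1=\frac{\|u_0\|}{g_1}.$$

**Step 1.** Run Algorithm 1 with $(c_n,R_n,g_n)$, obtaining $S_n$. Among $(p_{n-1},u_{n-1})$ and the returned pairs, let $(p_n,u_n)$ be one whose second component has least norm.

**Step 2.** If $S_n\neq\emptyset$, choose $c_{n+1}\in S_n$ and set $g_{n+1}=g_n$, $R_{n+1}=R_n/2$. Otherwise set $g_{n+1}=g_n/2$, $c_{n+1}=p_n$, $R_{n+1}=\|u_n\|/g_{n+1}$.

**Step 3.** If $\|u_n\|+\|p_n-x_n\|\le n^{-2}$, set $x_{n+1}=p_n$ and $\lambda_{n+1}=\lambda_n$. Otherwise compute

$$w_n=P_C(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda_nF(w_n)),$$

and set

$$\lambda_{n+1}=\begin{cases}\lambda_n,&\text{if }\lambda_n\|F(x_n)-F(w_n)\|\le\rho\|x_n-w_n\|,\\ \delta\lambda_n,&\text{otherwise.}\end{cases}$$

In either case, increase $n$ by one and go to Step 1.

---

**Remark 1.** Under Conditions 1 and 3, applying (3) to $(x_0,F(x_0))$ and $(x_1,F(x_1))$ shows that $g_1\ge\gamma$. Any other $g_1\ge\gamma$ may be used. Step 3 of Algorithm 2 serves only to retain convergence under Condition 2. Below we assume that the computation does not stop at an exact solution.

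**Remark 2.** We count evaluations of $F$. The projections $P_C^A$, the central points and the choice of a point of $S$ require no such evaluations, but they cost more than an ordinary extragradient step. The barycentre in Algorithm 1 differs from $c$ only within the span of the $v_i$, so it is an integral in dimension at most $3N$. The gap between $1/e$ and $1/3$ leaves room for approximating it by sampling, as in [27].

We first show that the learned metric has a small determinant.

**Lemma 3.1.** Let $F$ be Lipschitz. After $n$ executions of Step 3 within one trial of Algorithm 1,

$$n\ln2\le\ln\det A\le8E(\ell/3).$$

*Proof:* Failure of (4) means $\|q\|_{A^{-1}}>1$. The update multiplies $\det A$ by $1+\|q\|_{A^{-1}}^2>2$, which proves the first inequality.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A-I=\sum_{s\le n}q_sq_s^{\mathsf T}$. For every subspace $U$ of dimension at most $j$, the variational characterization of eigenvalue sums gives

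$$\sum_{i>j}\mu_i\le\sum_s\operatorname{dist}(q_s,U)^2.$$

Since $\|y-x\|_A\ge\|y-x\|$ at every update, taking the infimum over $U$ yields

$$\sum_{i>j}\mu_i\le nL_j^2/\ell^2.\tag{5}$$

Put $t=\ell/3$ and $a=2n/9$, and let $k$ be the number of indices $j$ with $L_j>t$. Then $L_k\le t$, so (5) gives $\sum_{i>k}\ln(1+\mu_i)\le n/9$.

For $1\le i\le k$, take $j=\lfloor i/2\rfloor<k$. By (5), $(i/2)\mu_i\le nL_j^2/\ell^2$. As $L_j>t$, it follows that

$$1+\mu_i\le(L_j/t)^2(1+a/i).$$

Each $j$ arises from at most two values of $i$. Moreover, for $n,k\ge1$,

$$\sum_{i=1}^k\ln\Big(1+\frac ai\Big)\le\int_0^k\ln\Big(1+\frac as\Big)ds=k\ln\Big(1+\frac ak\Big)+a\ln\Big(1+\frac ka\Big)\le a+k .$$

The bound $a+k$ is trivial if $n=0$ or $k=0$. Altogether,

$$\ln\det A\le\frac n3+k+4\sum_{j<k}\ln\frac{L_j}t\le\frac{\ln\det A}{3\ln2}+4E(t).$$

Since $3\ln 2>2$, the second inequality follows. ■

In the next lemma, the depth of the cuts is measured in the metric $A$, while the distance from $c$ is Euclidean.

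**Lemma 3.2.** Let $(\omega_i,v_i)$, $1\le i\le n$, describe the first $n\ge1$ cuts of a trial. Let $A\succeq I$, and suppose that a point $z$ satisfies

$$\langle v_i,\omega_i-z\rangle\ge2\sigma\|v_i\|_{A^{-1}},\qquad1\le i\le n.$$

Then

$$n<\frac32\Big(\frac{\|z-c\|^2}{\sigma^2}+\ln\det A\Big).$$

*Proof:* After these cuts, $K$ has Gaussian measure at most $(2/3)^n$. By hypothesis it contains $z+T$, where

$$T=\{h:\ |\langle v_i,h\rangle|\le2\sigma\|v_i\|_{A^{-1}}\ \text{for all }i\}.$$

Put $Z=(2\pi\sigma^2)^{m/2}$ and $D=\|z-c\|^2/\sigma^2$. Using $T=-T$ and then $A\succeq I$, we obtain

$$\begin{aligned}(2/3)^n&\ge Z^{-1}\int_Te^{-\|z-c+h\|^2/(2\sigma^2)}\,dh\\
&=e^{-D/2}Z^{-1}\int_Te^{-\|h\|^2/(2\sigma^2)}\cosh\frac{\langle z-c,h\rangle}{\sigma^2}\,dh\\
&\ge e^{-D/2}Z^{-1}\int_Te^{-\|h\|_A^2/(2\sigma^2)}\,dh\\
&=e^{-D/2}(\det A)^{-1/2}\Pr(\zeta\in T),\end{aligned}$$

where $\zeta$ is centred Gaussian with covariance $\sigma^2A^{-1}$.

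The variable $\langle v_i,\zeta\rangle$ has standard deviation $\sigma\|v_i\|_{A^{-1}}$. A normal variable lies within two standard deviations of its mean with probability greater than $0.95$. Lemma 2.5 therefore gives $\Pr(\zeta\in T)\ge0.95^n$. Thus

$$n\ln(1.425)\le\tfrac12(D+\ln\det A),$$

and the claim follows from $\ln(1.425)>1/3$. ■

**Lemma 3.3.** Let $F$ be $L$-Lipschitz. Algorithm 1 terminates for every input, and:

(1) Any two points of $S$ are at distance less than $R/2$.

(2) If $S\ne\emptyset$, some returned pair satisfies $\|v_i\|\le25(g+L)R$.

(3) If $g\ge\gamma/2$, at most $31104\,\kappa_{\rm eff}$ evaluations of $F$ are used.

*Proof:* By Lemma 3.1, a completed trial makes at most $N/\ln2$ updates of $A$, and it makes $3N$ cuts. An abandoned trial makes at most $N/\ln2+1$ updates and at most $3N-1$ cuts. Each update or cut costs two evaluations, so a trial costs at most $9N$.

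Lemma 3.1 also shows that a trial can be abandoned only if

$$8E(gN/432)>N.\tag{6}$$

This fails once $gN\ge432L$, so the algorithm terminates.

If $g\ge\gamma/2$ and $t\ge\gamma$, then (6) fails for $N\ge\max\{864t/\gamma,8E(t)\}$. The last trial therefore has $N\le1728\,\kappa_{\rm eff}$. All trials together cost at most $18N$, which proves (3).

Now consider the last trial. Let $A_i$ be the matrix used at its $i$th cut, and let $A\succeq A_i$ be its final matrix. Put $r_i=\|\omega_i-y_i\|_{A_i}$. By Lemma 2.2, the point $x$ of that step satisfies $\|y_i-x\|_{A_i}\le r_i$. Hence (4) and the definition of $v_i$ give

$$\langle v_i,\omega_i-y_i\rangle\ge\ell r_i^2,\qquad\|v_i\|_{A^{-1}}\le\|v_i\|_{A_i^{-1}}\le3\ell r_i.\tag{7}$$

Let $z\in B(c,R)$. Then $\|z-c\|^2/\sigma^2+\ln\det A\le2N$, and there are $3N$ cuts. By Lemma 3.2, some $i$ satisfies $\langle v_i,\omega_i-z\rangle<2\sigma\|v_i\|_{A^{-1}}$. For this $i$, (7) yields

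$$\langle v_i,y_i-z\rangle<\ell r_i(6\sigma-r_i)\le9\ell\sigma^2=\frac{gR^2}{16}.\tag{8}$$

If $z$ is the midpoint of $z',z''\in S$, then for every $i$,

$$\langle v_i,y_i-z\rangle\ge\frac g2\big(\|y_i-z'\|^2+\|y_i-z''\|^2\big)\ge\frac g4\|z'-z''\|^2.$$

Comparison with (8) proves (1).

For (2), take $z\in S$. The left side of (8) is then nonnegative, so $r_i<6\sigma$. Each update vector has $\|q\|\le L/\ell$, and so $\|A\|\le1+NL^2/(\ell^2\ln2)$. By (7),

$$\|v_i\|\le18\ell\sigma\|A\|^{1/2}\le\Big(\frac{g\sqrt N}8+22L\Big)R.$$

Either $N=1$, or the trial with $N/2$ was abandoned, in which case $gN<864L$ by (6). In both cases $g\sqrt N\le15(g+L)$, and (2) follows. ■

We can now prove global convergence.

**Theorem 3.1.** If Conditions 1 and 2 hold, the sequence $\{x_n\}$ of Algorithm 2 converges to a solution of (1).

*Proof:* The step $\lambda_n$ is reduced only when $\lambda_nL>\rho$. So it eventually equals a constant $\lambda>0$, and from then on every extragradient step in Step 3 satisfies (2).

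For $z\in C^*$, pseudomonotonicity gives $\langle F(w_n),w_n-z\rangle\ge0$. Both branches of Step 3 therefore satisfy

$$\|x_{n+1}-z\|\le\|x_n-z\|+n^{-2}$$

for large $n$. Hence $\|x_n-z\|$ converges for every $z\in C^*$, and it suffices to find one cluster point in $C^*$.

Suppose the first branch occurs infinitely often. Along those indices $x_{n+1}=p_n$ and $u_n\to0$. Passing to a cluster point in $\langle F(p_n)-u_n,x-p_n\rangle\ge0$, $x\in C$, gives a solution.

Otherwise, (2) shows that $\|x_n-P_C(x_n-\lambda F(x_n))\|\to0$, and every cluster point is a solution. ■

The main result is the rate.

**Theorem 3.2.** Let Conditions 1 and 3 hold, and put $P=1+\lceil\log_2(g_1/\gamma)\rceil$. Each iteration of Algorithm 2 uses at most $32000\,\kappa_{\rm eff}$ evaluations of $F$, and

$$\gamma\|p_n-x^*\|\le\|u_n\|\le(300\kappa)^P\,2^{-n}\,\|F(x_1)\|\qquad\forall n\ge1.\tag{9}$$

Consequently, for $0<\varepsilon<1$, the accuracy $\|p_n-x^*\|\le\varepsilon\|F(x_1)\|/\gamma$ is reached within

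$$O\Big(\kappa_{\rm eff}\Big[\ln\frac1\varepsilon+P\ln(2\kappa)\Big]\Big)$$

evaluations, with an absolute implied constant. Moreover, $x_{n+1}=p_n$ for all large $n$.

*Proof:* Call a maximal run of iterations with the same value of $g_n$ a *phase*. Call iteration $n$ *successful* if $S_n\ne\emptyset$.

Consider a phase with value $g\le\gamma$. It starts with $c=p$ and $R=\|u\|/g$ for a residual pair $(p,u)$, so $x^*\in B(c,R)$ by (3). Whenever $x^*\in B(c_n,R_n)$, (3) gives $x^*\in S_n$. Lemma 3.3(1) then gives $x^*\in B(c_{n+1},R_n/2)$. So this phase never ends.

Since $g_1\ge\gamma$, there are at most $P$ phases, and $g_n>\gamma/2$ for all $n$. The cost per iteration now follows from Lemma 3.3(3), as Step 3 adds at most two evaluations.

Suppose a phase with value $g$ starts with best residual norm $\beta$. Its $j$th successful iteration uses the radius $2^{1-j}\beta/g$. By Lemma 3.3(2), the best residual norm afterwards is at most

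$$50(1+L/g)\,2^{-j}\beta\le150\kappa\,2^{-j}\beta.$$

The last bound also holds for $j=0$, because $\|u_n\|$ never increases. At least $n-P$ of the first $n$ iterations are successful. Multiplying the bounds over the phases gives

$$\|u_n\|\le(150\kappa)^P\,2^{P-n}\,\|F(x_1)\|.$$

Together with (3), this proves (9) and the evaluation count.

Finally, by (2) and (3), every sufficiently late extragradient step in Step 3 satisfies

$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-(1-\rho^2)\|x_n-w_n\|^2-2\lambda\gamma\|w_n-x^*\|^2\\&\le\theta^2\|x_n-x^*\|^2,\end{aligned}$$

where $\theta^2=1-\frac12\min\{1-\rho^2,2\lambda\gamma\}<1$. Thus, for large $n$,

$$\|x_{n+1}-x^*\|\le\max\{\theta\|x_n-x^*\|,\ \|p_n-x^*\|\}.$$

By (9), the quantity $\|u_n\|+\|p_n-x_n\|$ decays geometrically. It is therefore eventually below $n^{-2}$, and then $x_{n+1}=p_n$. ■

The dependence on the widths is close to optimal. A *deterministic method* produces points $\xi_1,\xi_2,\dots$, each determined by the values of $F$ at the earlier points. Its output counts as one of these points. The proof below adapts the classical resisting-oracle argument with a shift operator [10], [28].

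**Theorem 3.3.** Let $s_0\ge s_1\ge\cdots\ge\gamma$ and $\nu=\inf_{k\ge0}(k+s_k/\gamma)$. Let $n$ be an integer with $1\le n\le(\nu-1)/6$, and let $C=\mathbb R^m$ with $m\ge3n$. There is $R>0$ such that, for every deterministic method, some affine $\gamma$-strongly monotone operator satisfies

$$L_j\le s_j\ \ \forall j,\qquad\|x^*\|=R,\qquad\|\xi_i-x^*\|>R/4\ \ (1\le i\le n).$$

*Proof:* Put $\beta=2n\gamma$. For orthonormal vectors $e_1,\dots,e_{2n}$, with $e_{2n+1}=e_1$, define

$$F(x)=\gamma x+\beta\sum_{l=1}^{2n}\langle x,e_l\rangle(e_l-e_{l+1})-e_1 .$$

The sum equals $(I-Q)x$ for an orthogonal matrix $Q$. Hence $\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2$, and $L_0\le(4n+1)\gamma$. The definition of $\nu$ gives $s_{2n}/\gamma\ge\nu-2n\ge4n+1$. Also $L_j\le\gamma$ for $j\ge2n$. Thus $L_j\le s_j$ for every $j$.

We choose the vectors during the run. Fix $e_1$. When $\xi_i$ is produced, $i\le n$, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to $\xi_1,\dots,\xi_i$. At the end, choose the remaining vectors orthogonal to all $n$ points and to the earlier $e_l$. This is possible since $m\ge3n$. The value $F(\xi_i)$ involves only $e_1,\dots,e_{i+1}$, so the answers given during the run agree with the final operator.

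The solution is

$$x^*=a\sum_{l=1}^{2n}\tau^{l-1}e_l,\qquad\tau=\frac{2n}{2n+1},\qquad a=\frac1{(\gamma+\beta)(1-\tau^{2n})}.$$

Its norm $R$ does not depend on the method, and $R^2\le2na^2$. Each $\xi_i$ with $i\le n$ is orthogonal to $e_{n+1},\dots,e_{2n}$, and $\tau^{2n}>1/e$. Therefore

$$\|\xi_i-x^*\|^2\ge\frac{na^2}{e^2}\ge\frac{R^2}{2e^2}>\frac{R^2}{16}.\qquad\blacksquare$$

**Remark 3.** Suppose $\gamma$ and a ball of radius $R$ containing $x^*$ are given. By (3) and Lemma 3.3, two calls of Algorithm 1 with $g=\gamma$ locate $x^*$ within $R/4$. On the class $L_j\le s_j$, Lemma 2.1(2) bounds their cost by $O(\nu(1+\ln(s_0/\gamma)))$. This is within a logarithmic factor of Theorem 3.3.

Now let $L\ge\gamma$ and $s_j=\min\{L,\gamma+L(j+1)^{-\alpha}\}$. Then $\nu\ge\kappa^{1/(1+\alpha)}$, because one of $k+1$ and $\kappa(k+1)^{-\alpha}$ is at least this large. With Lemma 2.1(3), the deterministic complexity of this task in high dimension is $\Theta(\kappa^{1/(1+\alpha)})$ for fixed $\alpha$ as $\kappa\to\infty$. Theorem 3.3 does not address the factor $\ln(1/\varepsilon)$ or the start-up term in Theorem 3.2.

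## IV. Examples

The following examples compare the bounds analytically.

**Example 1.** Let $F(x)=Mx+d$ satisfy Condition 3. Then $L_j$ is at most the $(j+1)$st singular value of $M$. For $M=\operatorname{diag}(L,\gamma,\dots,\gamma)$ with $L\ge\gamma$, Lemma 2.1(2) gives

$$\kappa_{\rm eff}\le2+\ln\kappa.$$

On $C=\mathbb R^m$, an extragradient step with $\lambda\le1/L$ multiplies the last $m-1$ error coordinates by $1-\lambda\gamma+\lambda^2\gamma^2\ge1-1/\kappa$. That method therefore needs order $\kappa$ steps to halve them.

**Example 2.** Let

$$F(x)=\gamma x+B\varphi(B^{\mathsf T}x)+d,$$

where $\varphi$ is monotone and $1$-Lipschitz. It need not be differentiable or a gradient. Suppose the $j$th singular value of $B$ is at most $s/j$, as for a discretized integration operator. Then $F$ is $\gamma$-strongly monotone, we may take $L=\gamma+s^2$, and $L_j\le\gamma+s^2/(j+1)$. For every $m$ and every closed convex $C$, Lemma 2.1(3) gives

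$$\kappa_{\rm eff}\le2+4\sqrt\kappa.$$

The algorithm is given neither $B$ nor $\varphi$.

**Example 3.** Let $C$ be bounded, let $G$ be Lipschitz and $\gamma$-strongly monotone, and let $\psi:C\to[1,b]$ be $\eta$-Lipschitz. Then $F=\psi G$ is $\gamma$-strongly pseudomonotone and in general not monotone. We have

$$F(x)-F(y)=\psi(x)(G(x)-G(y))+(\psi(x)-\psi(y))G(y).$$

Adjoining one value of $G$ to the subspace in Definition 2.2 gives

$$L_{j+1}(F)\le(b+\eta\operatorname{diam}C)\,L_j(G).$$

Decay of the widths therefore passes from $G$ to $F$.

## V. Conclusions

For Lipschitz, strongly pseudomonotone variational inequalities, the number of operator evaluations per halving of the error can be governed by $\kappa_{\rm eff}$ instead of $\kappa$. This requires no differentiability, no knowledge of the problem constants and no dependence on the dimension. Under polynomial decay of the widths, the resulting exponent of $\kappa$ is optimal in high dimension for a deterministic reduction of the error by a factor of four. The numerical constants were not optimized, and we make no claim about running time. It remains open whether the same bound is attainable with iterations as cheap as those of the ordinary extragradient method.
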